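\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{A Short Proof of the WeldNet Approximation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

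\begin{abstract}
WeldNet is a surrogate model for high-dimensional evolution systems, assembled from autoencoders and latent propagators on successive time windows. Dahal, Cheng, Liu, Lai and Liao proved that it approximates trajectories on a low-dimensional manifold with networks whose sizes grow at rates set by the intrinsic dimension. We give a short, self-contained proof of their main theorem. Each state is labelled by its initial condition and its time. In these coordinates the propagators are translations and the transcoders are identities, so only an encoder and a decoder contribute to the error. One explicit ReLU partition of unity provides both. The argument removes the restriction on the time step and gives smaller networks, whose sizes do not depend on the number of manifold segments. With one further argument we also obtain the companion theorem, in which no latent differential equation is assumed.
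\end{abstract}

\noindent\textbf{Key words.} model reduction, autoencoders, ReLU networks, flow-box coordinates

\smallskip
\noindent\textbf{MSC codes.} 68T07, 41A25, 37M99

\section{Introduction}

Simulating a physical process often means evolving a very long state vector, even when the states that occur are described by a few parameters. Model reduction replaces such a system by a small one. When transport dominates, the states are poorly approximated by low-dimensional subspaces, and autoencoders are a standard nonlinear alternative \cite{HPU,LC}.

Dahal, Cheng, Liu, Lai and Liao \cite{Weld} introduced WeldNet, which assigns an autoencoder and a latent propagator to each of several time windows and joins consecutive windows by transcoders. Their main theorem concerns trajectories in $\R^D$ that fill $\sfS$ manifold segments of dimension $d+1$ and obey an ordinary differential equation (ODE) in the coordinates of each segment. If the time step is small enough, WeldNet attains uniform error $\epsilon$ with networks of polylogarithmic depth and width $O(D(\sfS/\epsilon)^{d+1})$.

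The only earlier proof known to us is the original one, which approximates every component in the given coordinates. It imports approximation theorems on manifolds \cite{LHLL} and on cubes \cite{OS}, and analyzes an Euler scheme with a perturbed vector field. It then follows five kinds of error through a long composition, and finally passes from segments to windows.

In this work we change coordinates first. If a state is labelled by the parameter of its initial condition together with its time, a time step only increases the last coordinate, and a change of window does nothing. Both operations are exact. It remains to approximate two Lipschitz maps, which we do by a single explicit formula.

Both steps have precedents. The change of coordinates is the classical flow box \cite{Arnold}. Latent dynamics of constant velocity were used by Sulzer and Buck \cite{SB} and by Nockolds, Krishnanunni, Bui-Thanh and Tang \cite{LiLaN}, whose universal approximation theorem is the closest earlier result in spirit. See also \cite{Ballini} for parameters and time as latent variables, and \cite{He} for learning a flow by conjugation. Our formula is related to the approximation of Lipschitz functions by maxima over sample points, which goes back to McShane's extension \cite{McShane} and is developed for differences of max-affine functions in \cite{Balazs,Siahkamari}. Exact piecewise linear partitions of unity on cubes appear in \cite{Yarotsky}. Rates governed by covering numbers are also known \cite{NL,NI}, by longer arguments whose constants depend on the ambient dimension. None of these approximation theorems is used below.

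Our contributions are the following.
\begin{enumerate}
\item \textbf{A short proof.} The main theorem of \cite{Weld} follows from one elementary proposition (Proposition~\ref{prop:net}), one change of coordinates and the triangle inequality (Appendix~\ref{app:main}).
\item \textbf{A stronger statement.} Theorem~\ref{thm:main} holds for every time step. Its propagators and transcoders have one hidden layer of $2d+2$ neurons. The sizes do not involve $\sfS$, the reach or the volume, and $D$ enters only additively.
\item \textbf{The general case.} The same tools prove the second theorem of \cite{Weld}, which assumes no latent ODE, with all of its stated size bounds (Theorem~\ref{thm:general}).
\end{enumerate}

\noindent\textbf{Organization.} Section~\ref{sec:model} recalls the model, Section~\ref{sec:theory} states the assumptions and theorems, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:helper} and~\ref{app:proofs}.

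\medskip
\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, and $\sigma(u)=\max\{u,0\}$ acts on vectors entrywise. Unless another norm is named, Lipschitz constants refer to Euclidean distances on the whole domain of the map. The $m$-fold iterate of $f$ is $f^{\circ m}$.

\section{WeldNet for Model Reduction}\label{sec:model}

We recall the part of the framework of \cite{Weld} that enters the theorems. Training plays no role in them.

\subsection{The Evolution}

Initial states form a set $\cM(0)\subset\R^D$. The state reached from $x$ after time $t$ is $\sF(x,t)$. Put $\cM(t)=\sF(\cM(0),t)$ for $0\le t\le T$, and $\cM([a,b])=\bigcup_{a\le t\le b}\cM(t)$. The evolution is continuous and may be restarted from any state it reaches:
\[
\sF(x,0)=x,\qquad \sF(\sF(x,s),t)=\sF(x,s+t)\qquad (x\in\cM(0),\ s,t\ge0,\ s+t\le T).
\]
Latent codes are pairs $z=(v,t)\in\R^d\times\R$, where $d\ge1$. We set $\cZ(t)=[0,1]^d\times\{t\}$ and $\cZ([a,b])=[0,1]^d\times[a,b]$.

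\subsection{WeldNet Inference}

Fix a uniform grid $\bT=\{0,\Delta t,2\Delta t,\dots,T\}$ and grid points $0=w_1<\dots<w_{\sfW+1}=T$. The $i$th window $[w_i,w_{i+1}]$ has $n_i=(w_{i+1}-w_i)/\Delta t$ steps. It carries an encoder $\sE^i_\NN:\R^D\to\R^{d+1}$, a decoder $\sD^i_\NN:\R^{d+1}\to\R^D$, a propagator $\sP^i_\NN:\R^{d+1}\to\R^{d+1}$ and, if $i<\sfW$, a transcoder $\sT^i_\NN:\R^{d+1}\to\R^{d+1}$. The prediction at time $t=w_i+m\Delta t$, with $m\in[n_i]$, is
\begin{equation}\label{eq:weld}
\sW_\NN(\cdot,t)=\sD^i_\NN\circ(\sP^i_\NN)^{\circ m}\circ
\sT^{i-1}_\NN\circ(\sP^{i-1}_\NN)^{\circ n_{i-1}}\circ\cdots\circ
\sT^{1}_\NN\circ(\sP^{1}_\NN)^{\circ n_1}\circ\sE^1_\NN .
\end{equation}
At time $0$ it is $\sD^1_\NN\circ\sE^1_\NN$.

\section{Approximation Theory}\label{sec:theory}

\subsection{Preliminaries}

\begin{definition}[FNN Class]
The class $\mathcal F_\NN(p,q,L,W)$ consists of the maps $A_{\ell+1}\circ\sigma\circ A_\ell\circ\cdots\circ\sigma\circ A_1:\R^p\to\R^q$ with $\ell\le L$, where the $A_k$ are affine maps between spaces of dimension at most $W$. We call $L$ the depth and $W$ the width.
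\end{definition}

The identities
\begin{equation}\label{eq:relu}
b=\sigma(b)-\sigma(-b),\qquad \max\{a,b\}=\sigma(a-b)+\sigma(b)-\sigma(-b)
\end{equation}
show that a hidden layer can carry a number with two neurons and take a maximum with three.

\begin{definition}[Net]
Points $x_1,\dots,x_N\in K$ form a $\delta$-net of $K\subset\R^p$ if every point of $K$ is within distance $\delta$ of one of them.
\end{definition}

Cut an $r$-dimensional box with side lengths $b_1,\dots,b_r$ into cells with sides at most $2\delta/\sqrt r$. The centers form a $\delta$-net of size
\begin{equation}\label{eq:box}
\prod_{k=1}^r\Big\lceil \frac{b_k\sqrt r}{2\delta}\Big\rceil .
\end{equation}

\subsection{Main Theorems}

The three assumptions are those of \cite[Section~3.2]{Weld}.

\begin{assumption}[Lipschitz Evolution]\label{as:F}
There is $\lambda_F\ge1$ such that $\sF(\cdot,s)$ is $\lambda_F$-Lipschitz on $\cM(t)$ whenever $s,t\ge0$ and $s+t\le T$.
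\end{assumption}

\begin{assumption}[Segmented Manifold]\label{as:M}
There are times $0=s_1<\dots<s_{\sfS+1}=T$ such that each $\cM([s_j,s_{j+1}])$ is a compact embedded $(d+1)$-dimensional manifold of positive reach. It is parametrized by a smooth bijection $\sD^j_*:\cZ([s_j,s_{j+1}])\to\cM([s_j,s_{j+1}])$ with smooth inverse $\sE^j_*$, and $\sD^j_*(\cZ(t))=\cM(t)$ for $s_j\le t\le s_{j+1}$.
\end{assumption}

In these coordinates the evolution is $\sP^j_*(z,s)=\sE^j_*(\sF(\sD^j_*(z),s))$. We write
\[
\lambda_E=\max_j\Lip(\sE^j_*),\qquad \lambda_D=\max_j\Lip(\sD^j_*),\qquad R=\sup_{x\in\cM([0,T])}\|x\| .
\]
These Lipschitz constants are taken over entire segments, the sets on which the two maps are approximated in \cite{Weld}, and not over single time slices.

\begin{assumption}[Latent Dynamics]\label{as:g}
For each $j\in[\sfS]$ there is a Lipschitz field $g^j:\cZ([s_j,s_{j+1}])\to\R^{d+1}$ such that every curve $z(t)=\sP^j_*(z_0,t-s_j)$ with $z_0\in\cZ(s_j)$ solves $z'=g^j(z)$ on $[s_j,s_{j+1}]$. We write $G=\max_j\sup_z\|g^j(z)\|$.
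\end{assumption}

The windows \emph{subdivide the segments} if each $[w_i,w_{i+1}]$ lies in a segment, whose index we call $\pi(i)$. The last coordinate of $\sE^j_*$ is time, and any two states are at most $2R$ apart, so
\begin{equation}\label{eq:length}
w_{i+1}-w_i\le s_{\pi(i)+1}-s_{\pi(i)}\le 2R\lambda_E .
\end{equation}
We state the theorems for $\epsilon\le1/2$. The networks for $\epsilon=1/2$ serve for every larger tolerance.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:F}, \ref{as:M} and \ref{as:g} hold, and let $0<\epsilon\le1/2$. For every uniform grid and every choice of windows subdividing the segments, there are ReLU encoders, decoders, propagators and transcoders such that
\begin{equation}\label{eq:goal}
\sup_{x\in\cM(0)}\|\sW_\NN(x,t)-\sF(x,t)\|<\epsilon\qquad\text{for all }t\in\bT .
\end{equation}
Their depths and widths are
\begin{align*}
L_{\sE^i}&=O(\log(1/\epsilon)), & W_{\sE^i}&=O(D+\epsilon^{-d}),\\
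L_{\sD^i}&=O(\log(1/\epsilon)), & W_{\sD^i}&=O(D+\epsilon^{-(d+1)}),\\
L_{\sP^i}&=L_{\sT^i}=1, & W_{\sP^i}&=W_{\sT^i}=2d+2 .
\end{align*}
The implied constants depend only on $d,\lambda_F,\lambda_E,\lambda_D,G$ and $R$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Theorem~\ref{thm:main} contains the main theorem of \cite{Weld}, the first theorem of its Section~3.2. Indeed, each size in Table~\ref{tab:compare} is at most the corresponding size there, and the six quantities above are among those on which the constants there may depend. The lower bound in \cite{Weld} on the number of grid points per window, of order $1/\epsilon$, is not needed.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Main theorem of \cite{Weld}} & \multicolumn{2}{c|}{Theorem~\ref{thm:main}}\\ \hline
 & Depth & Width & Depth & Width\\ \hline
Encoder & $\log^2(\sfS/\epsilon)$ & $D(\sfS/\epsilon)^{d+1}$ & $\log(1/\epsilon)$ & $D+\epsilon^{-d}$\\ \hline
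Decoder & $\log(\sfS/\epsilon)$ & $D(\sfS/\epsilon)^{d+1}$ & $\log(1/\epsilon)$ & $D+\epsilon^{-(d+1)}$\\ \hline
Propagator & $\log(\sfS/\epsilon)$ & $(\sfS/\epsilon)^{d+1}$ & $1$ & $2d+2$\\ \hline
Transcoder & $\log(\sfS/\epsilon)$ & $(\sfS/\epsilon)^{d}$ & $1$ & $2d+2$\\ \hline
\end{tabular}
\caption{Network sizes, up to constant factors.}\label{tab:compare}
\end{table}

Without Assumption~\ref{as:g}, trajectories need not be Lipschitz in time, and we let the propagators grow with the grid. The next result contains the second theorem of \cite[Section~3.2]{Weld}. It is proved in Appendix~\ref{app:general} and is not used for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:F} and \ref{as:M} hold, and let $0<\epsilon\le1/2$. Take any uniform grid and any windows subdividing the segments, and put $\overline T_j=|\bT\cap[s_j,s_{j+1}]|$. Then \eqref{eq:goal} holds for ReLU networks with
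\begin{align*}
L_{\sE^i}&=O(\log(\sfS/\epsilon)), & W_{\sE^i}&=O(D+(\sfS/\epsilon)^{d}),\\
L_{\sD^i}&=O(\log(\sfS/\epsilon)), & W_{\sD^i}&=O(D+(\sfS/\epsilon)^{d+1}),\\
L_{\sP^i}&=O(\overline T_{\pi(i)}\log(1/\epsilon)), & W_{\sP^i}&=O((\overline T_{\pi(i)}/\epsilon)^{d}),\\
L_{\sT^i}&=O(\log(\sfS/\epsilon)), & W_{\sT^i}&=O((\sfS/\epsilon)^{d}).
\end{align*}
The implied constants depend only on $d,\lambda_F,\lambda_E,\lambda_D$ and $R$.
\end{theorem}

\noindent\textbf{Remark.} For this second theorem, the argument in \cite[Appendix~B.3]{Weld} arrives at propagators of width $O((\sfS\overline T_{\pi(i)}/\epsilon)^d)$, a factor $\sfS^d$ above the bound stated there. We prove the stated bound. Proposition~\ref{prop:narrow} and the division into two cases in Appendix~\ref{app:general} serve only to remove this factor.

\section{Conclusion}\label{sec:conclusion}

The approximation guarantee for WeldNet rests on two facts. The state is a Lipschitz function of its initial parameter and of time, and a ReLU network can average the values of a Lipschitz function over nearby points of a net. The proof also shows that the guarantee does not depend on windowing, since one latent coordinate system serves all windows. To explain the advantage of several windows observed in the experiments of \cite{Weld}, one would need a finer theory, for instance of optimization or of generalization.

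\appendix

\section{A Helper Approximation Result}\label{app:helper}

The following proposition supplies every approximation in the paper. Taking maxima in logarithmic depth is standard for ReLU networks \cite{Arora}. We obtain all running maxima at once by recursive doubling \cite{KS}.

\begin{proposition}\label{prop:net}
Let $x_1,\dots,x_N$ be a $\delta$-net of $K\subset\R^p$. Let $f:K\to\R^q$ be $\lambda$-Lipschitz, where $\R^q$ carries an arbitrary norm $|\cdot|$. There is a network
\[
\hat f\in\mathcal F_\NN\big(p,\,q,\,\lceil\log_2N\rceil+1,\,\max\{p,q,3N\}\big)
\]
with values in the convex hull of $f(K)$ such that $|\hat f(x)-f(x)|\le\sqrt2\,\lambda\delta$ for all $x\in K$.
\end{proposition}

\begin{proof}
For $j\in[N]$ define functions of $x\in\R^p$ by
\[
a_j=\frac{\|x\|^2-\|x-x_j\|^2}{\delta^2},\qquad
m_j=\max\{a_1,\dots,a_j\},\qquad
\psi_j=\sigma(1+m_j-m_N),
\]
and put $\psi_0=0$. Then $0=\psi_0\le\psi_1\le\dots\le\psi_N=1$, so
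\begin{equation}\label{eq:fhat}
\hat f(x)=\sum_{j=1}^N\big(\psi_j(x)-\psi_{j-1}(x)\big)f(x_j)
\end{equation}
is a convex combination of values of $f$.

Let $x\in K$ and suppose that the $j$th weight is positive. Then $j=1$ or $m_j>m_{j-1}$, and in either case $m_j=a_j$. Also $\psi_j>0$, so $a_j>m_N-1$. This says that
\[
\|x-x_j\|^2<\min_l\|x-x_l\|^2+\delta^2\le2\delta^2 .
\]
Thus every value with positive weight in \eqref{eq:fhat} is within $\sqrt2\,\lambda\delta$ of $f(x)$, and so is $\hat f(x)$.

It remains to count neurons. Each $a_j$ is affine in $x$, because the quadratic terms cancel. Start from $u_j=a_j$. For $r=0,1,\dots$, replace all $u_j$ simultaneously by $\max\{u_j,u_{\max\{1,j-2^r\}}\}$. After $k$ rounds, $u_j$ is the maximum of the $a_l$ with $j-2^k<l\le j$. Hence $u_j=m_j$ after $\lceil\log_2N\rceil$ rounds. By \eqref{eq:relu}, a round is one hidden layer of $3N$ neurons. One more hidden layer gives the $\psi_j$, and \eqref{eq:fhat} is linear in them.
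\end{proof}

\section{Proof of Main Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Coordinates.} Let $e=(0,\dots,0,1)\in\R^{d+1}$, and define
\[
\Phi(v,t)=\sF\big(\sD^1_*(v,0),t\big)\qquad\text{on }\cZ([0,T]).
\]
For $x\in\cM(0)$ we have $\sE^1_*(x)\in\cZ(0)$, and therefore
\begin{equation}\label{eq:exact}
\sF(x,t)=\Phi\big(\sE^1_*(x)+te\big).
\end{equation}
By Assumption~\ref{as:F}, $\Phi$ is $\lambda_D\lambda_F$-Lipschitz in $v$. By Assumption~\ref{as:g}, the trajectory $t\mapsto\Phi(v,t)$ on $[s_j,s_{j+1}]$ is the image under $\sD^j_*$ of a curve of speed at most $G$. It is thus $\lambda_DG$-Lipschitz on each closed segment, and hence on $[0,T]$. So $\Phi$ is $\Lambda$-Lipschitz with $\Lambda=\lambda_D(\lambda_F+G)$.

\smallskip
\textbf{Networks.} In every window take
\[
\sP^i_\NN(z)=z+\Delta t\,e,\qquad \sT^i_\NN(z)=z .
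\]
By \eqref{eq:relu}, these have depth $1$ and width $2d+2$. Put $\delta=\epsilon/(4\Lambda)$.

For the decoder $\sD^i_\NN$, apply Proposition~\ref{prop:net} to $\Phi$ on the box $\cZ([w_i,w_{i+1}])$. By \eqref{eq:box} and \eqref{eq:length}, this box has a $\delta$-net of size $N=O(\epsilon^{-(d+1)})$. The error on the box is at most $\sqrt2\,\Lambda\delta$.

For the encoder $\sE^1_\NN$, apply Proposition~\ref{prop:net} to $\sE^1_*$ on $\cM(0)$. The map $\sD^1_*$ sends a $\delta/(\lambda_E\lambda_D)$-net of $\cZ(0)$ to a $\delta/\lambda_E$-net of $\cM(0)$, so we may take $N=O(\epsilon^{-d})$. The error is at most $\sqrt2\,\delta$, and the values lie in the convex set $\cZ(0)$. The other encoders do not occur in \eqref{eq:weld}, and we set them equal to $\sE^1_\NN$. All sizes are as claimed.

\smallskip
\textbf{Error.} Let $x\in\cM(0)$ and $t\in\bT$, and let $i$ be the window used in \eqref{eq:weld}. The decoder receives exactly the code $z=\sE^1_\NN(x)+te$, which lies in $\cZ(t)\subset\cZ([w_i,w_{i+1}])$. By \eqref{eq:exact},
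\begin{align*}
\|\sW_\NN(x,t)-\sF(x,t)\|
&\le\|\sD^i_\NN(z)-\Phi(z)\|+\Lambda\,\|\sE^1_\NN(x)-\sE^1_*(x)\|\\
&\le2\sqrt2\,\Lambda\delta=\epsilon/\sqrt2 .\qedhere
\end{align*}
\end{proof}

\noindent\textbf{Remark.} Neither theorem of \cite{Weld} asks for predictions from later starting times, but the same coordinates allow them. Gr\"onwall's inequality, applied backward on each segment, gives $\|v-v'\|\le C\|\Phi(v,t)-\Phi(v',t)\|$ with $C=\lambda_E(\lambda_E\lambda_D)^{\sfS}\exp(T\max_j\Lip(g^j))$. Within a window we also have $|t-t'|\le\lambda_E\|\Phi(v,t)-\Phi(v',t')\|$. Since $\Phi$ is Lipschitz in $t$, its restriction to each window has a Lipschitz inverse. Let $\sE^i_\NN$ approximate this inverse within $\sqrt2\,\delta$, using Proposition~\ref{prop:net}. Precede each decoder by one layer that clips time to its window. The estimate above then holds from every starting time on the grid, and each pair $(\sE^i_\NN,\sD^i_\NN)$ reconstructs $\cM([w_i,w_{i+1}])$ within $\epsilon$. The encoders now have width $O(D+\epsilon^{-(d+1)})$, with a constant that also depends on $C$.

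\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

We first note that the function \eqref{eq:fhat} can be evaluated in blocks.

\begin{proposition}\label{prop:narrow}
For every integer $B\ge2$, the function $\hat f$ of Proposition~\ref{prop:net} is also a network of depth $O(\lceil N/B\rceil\log B)$ and width $O(B+p+q)$, with absolute constants.
\end{proposition}

\begin{proof}
Split $[N]$ into $\lceil N/B\rceil$ consecutive blocks of at most $B$ indices, and carry $x$ through all layers. Given $x$ and the last $m_j$ of the preceding block, if there is one, the doubling procedure computes all $m_j$ of a block in depth $O(\log B)$ and width $O(B)$. One sweep through the blocks yields $m_N$. Summation by parts gives $\hat f=\sum_j\psi_jc_j$ with constant vectors $c_j\in\R^q$. Make a second sweep, carrying $m_N$ and a running total as well. After each block, use one more layer to form its $\psi_j$, and add its terms $\psi_jc_j$ to the total.
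\end{proof}

Three devices below follow \cite{Weld}: sharing networks within a segment, selecting a one-step map by the time coordinate, and telescoping the error.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Every $s_j$ is a window endpoint, and hence a grid point. Give all windows in a segment the same decoder and propagator, join them by identity transcoders, and use one encoder throughout. We may then index networks by segments. Put $\eta=\epsilon/(4\sfS\lambda_F)$.

Fix a segment $j$, with grid points $\tau_1<\dots<\tau_n$, where $n=\overline T_j$. Let $K=\bigcup_k\cZ(\tau_k)$. We construct a map $\Psi^j:K\to\R^D$ and networks $\sP^j_\NN,\sD^j_\NN$ with three properties.
\begin{itemize}
\item[(a)] On each $\cZ(\tau_k)$, the map $\Psi^j$ is $\lambda_D\lambda_F$-Lipschitz with values in $\cM(\tau_k)$. On $\cZ(s_j)$ it equals $\sD^j_*$.
\item[(b)] If $k<n$ and $z\in\cZ(\tau_k)$, then $\sP^j_\NN(z)\in\cZ(\tau_{k+1})$ and
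\[
\|\Psi^j(\sP^j_\NN(z))-\sF(\Psi^j(z),\Delta t)\|\le\eta/n .
\]
\item[(c)] $\|\sD^j_\NN-\Psi^j\|\le\epsilon/4$ on $K$.
\end{itemize}

\textbf{Case $n\le\sfS^{d+1}$.} Take $\Psi^j(v,t)=\sF(\sD^j_*(v,s_j),t-s_j)$ and $\sP^j_\NN(z)=z+\Delta t\,e$. Then (a) holds, and (b) holds with no error. For (c), stretch the time axis by the factor $2R/\Delta t$, a linear map that the first layer absorbs. Distinct slices of $K$ are now at least $2R$ apart, so $\Psi^j$ is $\max\{1,\lambda_D\lambda_F\}$-Lipschitz on $K$. Take a net in each slice. Proposition~\ref{prop:net} gives (c) with $N=O(n\epsilon^{-d})=O((\sfS/\epsilon)^{d+1})$.

\smallskip
\textbf{Case $n>\sfS^{d+1}$.} Take $\Psi^j=\sD^j_*$. Then (a) holds, and Proposition~\ref{prop:net} on $\cZ([s_j,s_{j+1}])$ gives (c) with $N=O(\epsilon^{-(d+1)})$. Write $\sP^j_*((v,\tau_k),\Delta t)=(h_k(v),\tau_{k+1})$. The map
\[
h=(h_1,\dots,h_{n-1}):[0,1]^d\to([0,1]^d)^{n-1}
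\]
is $\lambda_E\lambda_F\lambda_D$-Lipschitz when the target carries the maximum of the $n-1$ Euclidean norms. Proposition~\ref{prop:net}, with $N=O((\sfS n/\epsilon)^d)$, gives $\hat h$ with values in the same cube and error at most $\eta/(n\lambda_D)$. With $\mathbf 1=(1,\dots,1)\in\R^d$, set
\[
\sP^j_\NN(v,t)=\Big(\sum_{k=1}^{n-1}\sigma\Big(\hat h_k(v)-\frac{|t-\tau_k|}{\Delta t}\,\mathbf 1\Big),\ t+\Delta t\Big).
\]
At $t=\tau_k$ with $k<n$, the $k$th summand is $\hat h_k(v)$ and the others vanish. Applying $\sD^j_*$ gives (b).

Implement $\hat h$ by Proposition~\ref{prop:narrow} with $B=\lceil(n/\epsilon)^d\rceil$, carrying $t$ alongside. The displayed formula adds two layers of $O(nd)$ neurons. The width is $O(B+nd)=O((n/\epsilon)^d)$. Since $\sfS^d<n^{d/(d+1)}$, the depth is $O(\sfS^d\log(n/\epsilon))=O(n\log(1/\epsilon))$.

\smallskip
\textbf{Encoder and transcoders.} Use Proposition~\ref{prop:net} to approximate $\sE^1_*$ on $\cM(0)$, and $\sE^{j+1}_*\circ\Psi^j$ on $\cZ(s_{j+1})$, within $\eta/\lambda_D$. Nets of size $O((\sfS/\epsilon)^d)$ suffice. The resulting networks $\sE^1_\NN$ and $\sT^j_\NN$ take values in $\cZ(0)$ and $\cZ(s_{j+1})$, respectively. By (a), for $x\in\cM(0)$ and $z\in\cZ(s_{j+1})$,
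\begin{equation}\label{eq:entry}
\|\Psi^1(\sE^1_\NN(x))-x\|\le\eta,\qquad
\|\Psi^{j+1}(\sT^j_\NN(z))-\Psi^j(z)\|\le\eta .
\end{equation}

\textbf{Error.} Fix $x\in\cM(0)$ and $t\in\bT$. Let $y_0=x$, and let $y_1,\dots,y_r$ be the images, under the relevant $\Psi^j$, of the successive latent codes in \eqref{eq:weld}. Let $\theta_l$ be the time coordinate of the $l$th code, with $\theta_0=0$. Then $y_l\in\cM(\theta_l)$ and $\theta_r=t$. By (b) and \eqref{eq:entry}, the defects $\|y_l-\sF(y_{l-1},\theta_l-\theta_{l-1})\|$ sum to at most $2\eta$ per segment. Assumption~\ref{as:F} now gives
\[
\|y_r-\sF(x,t)\|\le\sum_{l=1}^r\|\sF(y_l,t-\theta_l)-\sF(y_{l-1},t-\theta_{l-1})\|\le2\sfS\eta\lambda_F=\epsilon/2 .
\]
Finally $\|\sW_\NN(x,t)-y_r\|\le\epsilon/4$ by (c), which proves \eqref{eq:goal}.
\end{proof}

\end{document}
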